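# Optimal truthful regression on data sets using calibrated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares regression when the labels are reported by strategic agents, each of whom owns a whole data set and wants the common predictor to fit it. Payments are not allowed. For agents who own a single point, a truthful mechanism was recently shown to approximate the least-squares loss within a factor $d+1$, where $d$ is the number of parameters. We prove that a mechanism that is truthful in expectation attains the same factor for any number of agents with arbitrary data sets, and that this factor is optimal. The construction perturbs a weighted least-squares fit by Gaussian noise whose variance is proportional to the residual loss. The weights maximize a determinant, and are calibrated so that the noise cancels the gain from misreporting. For ridge and kernel ridge regression, we obtain the ratio $d_{\mathrm{eff}}+2$, where $d_{\mathrm{eff}}$ is the effective dimension, and the additive constant cannot be lowered below $3/2$. Finally, when the agents have comparable inputs, the dependence on the dimension is at most logarithmic.

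**Keywords:** strategyproof regression; mechanism design without money; optimal design; effective dimension; kernel ridge regression.

## 1 Introduction

Training data often come from the very people whom the trained model will affect. A store manager who reports demand, for instance, would like the company's forecast to be accurate for her own store, and may distort her report to that end. A learning rule is *truthful* if no such distortion is ever profitable. Least squares is not truthful, because an agent can pull the fit towards her labels by exaggerating them. It is then natural to ask how much accuracy truthfulness costs.

The earliest answers concern the estimation of a single number. The median is truthful (Moulin, 1980), and its squared loss is at most twice the optimum, which is best possible (Feldman and Wilf, 2013). Perote and Perote-Peña (2004) and Dekel, Fischer and Procaccia (2010) carried the question over to regression. In the model of Dekel et al., the inputs are public, each agent privately labels her own inputs, and she minimizes the loss on her own data.

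Most later progress assumes that every agent owns *one* point. In that case, Chen, Podimata, Procaccia and Shah (2018) constructed large families of truthful mechanisms, and proved a lower bound of $2$ on the approximation ratio for the squared loss. Huang, Pan, Mitzenmacher, Tambe and Chen (2026) recently obtained the ratio $d+1$ by weighting least absolute deviations according to the leverage scores.

A store, a hospital or a participant in federated learning owns many points, however. Such an agent can accept a worse fit at one point in exchange for a better fit at another, and the single-point arguments no longer apply. For this general model, Dekel et al. gave mechanisms without payments for one-parameter classes under the absolute loss, and resorted to payments beyond them. To our knowledge, no published mechanism without payments has a ratio bounded in terms of $d$ alone once $d\ge2$.

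This work determines the optimal ratio in the general model, for the squared loss and mechanisms that are truthful in expectation. It equals $d+1$, so that owning data sets costs nothing more than owning single points. The main idea is to let disagreement between the agents produce noise. An agent who exaggerates moves the mean of the output in her favor, but also increases its variance. We show that the two effects can be made to cancel for all agents, in all directions at once. The parameters that achieve this solve two convex programs, a covering problem and a determinant maximization. The same construction gives a dimension-free guarantee for kernel ridge regression, and a guarantee that adapts to the heterogeneity of the inputs.

Section 2 presents the model, the mechanisms and the earlier results. Section 3 states and proves our guarantees. Section 4 works out two examples in closed form. Sections 5 and 6 list open questions and conclude.

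## 2 Truthful regression on data sets

We fix the notation in Section 2.1 and define our mechanisms in Section 2.2. Section 2.3 provides context and is not needed for the proofs.

### 2.1 Notations and assumptions

We write $[n]=\{1,\dots,n\}$, use $\preceq$ for the Loewner order, and set $\|v\|_A^2=v^\top Av$ for $A\succeq0$.

#### 2.1.1 Agents and losses

Agent $i\in[n]$ has a public design $X_i\in\mathbb R^{m_i\times d}$ and private labels $y_i\in\mathbb R^{m_i}$. We stack them into $X\in\mathbb R^{m\times d}$ and $y\in\mathbb R^m$, and denote by $E_i$ the matrix such that $E_iy=y_i$. Let $A_i=X_i^\top X_i$, and let $A_0\succeq0$ be a public regularization matrix, possibly zero. Define
$$
L_i(\beta)=\|X_i\beta-y_i\|^2,\qquad L_0(\beta)=\|\beta\|_{A_0}^2,\qquad L(\beta)=\sum_{i=0}^nL_i(\beta).
$$
Agent $i$ wants to minimize $L_i$, while the learner wants to minimize $L$. Public weights on the agents, such as $1/m_i$, can be absorbed by rescaling $(X_i,y_i)$.

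**Assumption 1.** The matrix $H=\sum_{i=0}^nA_i$ is positive definite.

This loses no generality, since $\beta$ can be restricted to the range of $H$. With $\beta^*=H^{-1}X^\top y$ and $\mathrm{OPT}(y)=L(\beta^*)$, we have
$$
L(\beta)=\mathrm{OPT}(y)+\|\beta-\beta^*\|_H^2. \tag{1}
$$

A *mechanism* associates a random vector $\hat\beta(\tilde y)\in\mathbb R^d$ to every vector of reports $\tilde y\in\mathbb R^m$. It may depend on the public matrices.

**Definition 1.** A mechanism is *truthful in expectation*, or simply *truthful*, if
$$
\mathbb E\|X_i\hat\beta(y)-y_i\|^2\le\mathbb E\|X_i\hat\beta(\tilde y)-y_i\|^2
$$
for every $i\in[n]$ and all $y,\tilde y$ that differ only in block $i$. It has *ratio* $\rho$ if $\mathbb E\,L(\hat\beta(y))\le\rho\,\mathrm{OPT}(y)$ for all $y$.

No statistical assumption is made on the labels.

#### 2.1.2 Three measures of complexity

Besides $d$, our bounds involve the *effective dimension* and the *total sensitivity*,
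$$
d_{\mathrm{eff}}=\sum_{i\in[n]}\operatorname{tr}(H^{-1}A_i),\qquad
s=\sum_{i\in[n]}s_i,\quad\text{where}\quad s_i=\max_{\beta\ne0}\frac{\|\beta\|_{A_i}^2}{\|\beta\|_H^2}.
$$
The first is standard in kernel regression (Zhang, 2005), and the second comes from the theory of coresets (Langberg and Schulman, 2010). They satisfy $s\le d_{\mathrm{eff}}\le d$. When $A_0=0$, single-point agents have $s=d$, whereas agents with proportional matrices $A_i$ have $s=1$.

### 2.2 Linear mechanisms

A mechanism is *linear* if $\hat\beta(\tilde y)$ is distributed as $J\tilde y$, where $J$ is a random $d\times m$ matrix with finite second moments whose law does not depend on $\tilde y$. It is *Gaussian linear* if the entries of $J$ are jointly Gaussian, possibly degenerate.

If agent $i$ adds $z$ to her labels, her expected loss is $\mathbb E\|X_iJ(y+E_i^\top z)-E_iy\|^2$. This is a convex quadratic function of $z$, so it is minimal at $z=0$ exactly when its gradient vanishes there. Hence a linear mechanism is truthful if and only if
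$$
\mathbb E\big[E_iJ^\top X_i^\top(X_iJ-E_i)\big]=0\qquad\text{for all }i\in[n]. \tag{2}
$$

The following family is our building block.

**Definition 2 (noisy weighted least squares).** Let $w_0>0$, and let $W_i\in\mathbb R^{m_i\times m_i}$, $i\in[n]$, and $Y\in\mathbb R^{d\times d}$ be positive semidefinite. Assume that
$$
M=w_0A_0+\sum_{i\in[n]}X_i^\top W_iX_i\succ0 .
$$
Denote by $b(y)$ and $q(y)$ the minimizer and the minimum of
$$
L_W(\beta)=w_0L_0(\beta)+\sum_{i\in[n]}\|X_i\beta-y_i\|_{W_i}^2 .
$$
On reports $\tilde y$, the mechanism outputs $\hat\beta\sim\mathcal N\big(b(\tilde y),\,q(\tilde y)\,Y\big)$.

This mechanism is Gaussian linear. Indeed, let $W=\operatorname{diag}(W_1,\dots,W_n)$. Then $b(y)=M^{-1}X^\top Wy$ and $q(y)=y^\top Qy$, where $Q=W-WXM^{-1}X^\top W\succeq0$. One can therefore take $J=M^{-1}X^\top W+Y^{1/2}\Gamma Q^{1/2}$, where $\Gamma$ has independent standard Gaussian entries.

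### 2.3 Existing results

#### 2.3.1 Agents with a single point

Dekel et al. (2010) proved that least absolute deviations, with suitable tie-breaking, is group strategyproof. Chen et al. (2018) extended this to weighted and regularized variants. Huang et al. (2026, Theorem 3.1) took the square roots of the leverage scores as weights, and obtained a deterministic mechanism with ratio $d+1$.

Determinantal sampling gives another route to this ratio. Draw $d$ rows of $X$ with probability proportional to their squared determinant, and interpolate their labels. A single-point agent is then either fitted exactly or ignored, so she has no reason to lie. The output is unbiased and has ratio $d+1$ (Dereziński and Warmuth, 2017). For rows in general position, its covariance is
$$
\mathrm{OPT}(y)\,(X^\top X)^{-1}, \tag{3}
$$
by the variance formula of Ermakov and Zolotukhin (1960) and the decorrelation result of Gautier, Bardenet and Valko (2019). Definition 2 retains from (3) a covariance that is proportional to the residual loss.

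#### 2.3.2 Agents with data sets

For the absolute loss, Dekel et al. (2010) obtained the optimal deterministic ratio $3$ for constant functions and for homogeneous linear functions of one variable. Balkanski and Zhu (2024) studied the same two classes with advice. Dekel et al. also conjectured an impossibility in higher dimension. Their conjecture concerns deterministic mechanisms under the absolute loss, and we do not address it.

Determinantal interpolation ceases to be truthful in this model. Let $d=2$, $X_1=I_2$, $X_2=(1,1)$, $y_1=(1,0)$ and $y_2=0$. If agent 1 reports $(u,v)$, the output is uniform on $(u,v)$, $(u,-u)$ and $(-v,v)$. Her expected loss is $2/3$ if she tells the truth, and $4/9$ if she reports $(2/3,-1/3)$.

| Agents own | Objective | Mechanisms | Ratio | Reference |
|---|---|---|---|---|
| one point | least squares | deterministic | $\ge2$ | Chen et al. (2018) |
| one point | least squares | deterministic | $d+1$ | Huang et al. (2026) |
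| data sets | absolute loss, $d=1$ | deterministic | $3$ | Dekel et al. (2010) |
| data sets | least squares | randomized | exactly $d+1$ | Theorem 1, Proposition 2 |
| data sets | ridge, kernel ridge | randomized | $\le d_{\mathrm{eff}}+2$ | Theorem 2, Corollary 1 |
| data sets | least squares, ridge | randomized | $O((1+s)\log 2d)$ | Theorem 3 |

*Table 1: Worst-case ratios of truthful regression without payments. The first three rows are earlier work.*

## 3 Theoretical guarantees

We first show how to calibrate the mechanism of Definition 2. We then derive the three upper bounds of Table 1, followed by a lower bound. The longer proofs are gathered in Section 3.6.

### 3.1 Calibrating the noise

**Lemma 1.** *The mechanism of Definition 2 is truthful if*
$$
W_iX_iM^{-1}X_i^\top=\operatorname{tr}(A_iY)\,W_i\qquad\text{for all }i\in[n]. \tag{4}
$$
*Moreover, let $\tau=\operatorname{tr}(HY)$. If $H\preceq\tau M$, then for all $y$ and $\beta$,*
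$$
\mathbb E\|\hat\beta(y)-\beta\|_H^2\le\tau L_W(\beta). \tag{5}
$$

The left-hand side of (4) measures the influence of agent $i$ on her own predictions. The scalar $\operatorname{tr}(A_iY)$ is what one unit of noise costs her. The noise thus acts like burnt money in the sense of Hartline and Roughgarden (2008), except that all agents suffer the same noise. The single matrix $Y$ must therefore suit all of them. The next result shows that this can be arranged, and leaves us free to choose a positive price $a_i$ for each agent.

**Proposition 1.** *Let $P\subset[n]$ be such that $A_0+\sum_{i\in P}A_i\succ0$, and let $P_0=P\cup\{0\}$. Given prices $a_i>0$, $i\in P_0$, define*
$$
\tau=\min\Big\{\sum_{i\in P_0}\mu_ia_i:\ \mu\ge0,\ \sum_{i\in P_0}\mu_iA_i\succeq H\Big\}. \tag{6}
$$
*There are parameters in Definition 2, with $w_0=1/a_0$ and $W_i=0$ for $i\notin P$, that satisfy (4), $\operatorname{tr}(HY)=\tau$ and $H\preceq\tau M$. They also satisfy*
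$$
a_iW_i\preceq I\quad(i\in P),\qquad\sum_{i\in P}a_i\operatorname{tr}W_i=d-\frac{\operatorname{tr}(M^{-1}A_0)}{a_0}. \tag{7}
$$

The dual of (6) provides $Y$ and singles out the agents whose reports are used. Their weights then maximize a determinant. The optimality conditions of this second step are those of the John ellipsoid (John, 1948) and of D-optimal design (Kiefer and Wolfowitz, 1960).

### 3.2 The optimal ratio for least squares

**Theorem 1.** *Let $A_0=0$. For any number of agents and any designs $X_1,\dots,X_n$, there is a truthful Gaussian linear mechanism such that, for all $y$,*
$$
\mathbb E\,L(\hat\beta(y))\le(d+1)\,\mathrm{OPT}(y).
$$

The bound does not depend on the number of agents, on the sizes of their data sets, or on any condition number. It extends to $A_0\neq0$ by adding an agent with design $A_0^{1/2}$ and report fixed at zero.

The proof uses a minimax argument, but the mechanism solves an explicit convex problem. By (1), a linear mechanism has ratio $\rho$ if and only if
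$$
\mathbb E\big[(J-H^{-1}X^\top)^\top H(J-H^{-1}X^\top)\big]\preceq(\rho-1)\,(I-XH^{-1}X^\top). \tag{8}
$$
Both (2) and (8) are linear in the second moment matrix of the vector $(1,\operatorname{vec}J)$. Every positive semidefinite matrix of order $dm+1$ with top-left entry $1$ is such a moment matrix for some Gaussian $J$. Minimizing $\rho$ is thus a semidefinite program of polynomial size in the public data, and Theorem 1 bounds its value by $d+1$.

### 3.3 Guarantees for ridge and kernel ridge regression

The bound $d+1$ is of little use for kernel methods, where $d$ can be as large as $m$. Different prices replace it by the effective dimension.

**Theorem 2.** *For any $A_0\succeq0$ and any designs, there is a truthful Gaussian linear mechanism such that, for all $y$,*
$$
\mathbb E\,L(\hat\beta(y))\le(d_{\mathrm{eff}}+2)\,\mathrm{OPT}(y).
$$

**Corollary 1.** *Let $\mathcal F$ be a reproducing kernel Hilbert space with kernel $k$. Let the inputs $x_1,\dots,x_m$ be divided among the agents in any way, and let $K$ be their Gram matrix. For $\lambda>0$, the objective*
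$$
\frac1m\sum_{j\in[m]}\big(f(x_j)-y^{(j)}\big)^2+\lambda\|f\|_{\mathcal F}^2,
$$
*where $y^{(j)}$ is the label of $x_j$, admits a truthful mechanism with values in $\mathcal F$ and ratio $2+\operatorname{tr}\big(K(K+m\lambda I)^{-1}\big)$. If the $j$-th eigenvalue of $K/m$ is at most $Cj^{-\alpha}$ for all $j$, with $\alpha>1$, this ratio is at most*
$$
2+\frac{\alpha}{\alpha-1}\Big(\frac C\lambda\Big)^{1/\alpha}.
$$

*Proof.* By the representer theorem, the minimizer lies in the span of the functions $k(x_j,\cdot)$. In an orthonormal basis of this span, the objective is $L/m$, with $XX^\top=K$ and $A_0=m\lambda I$. Then $d_{\mathrm{eff}}=\operatorname{tr}(K(K+m\lambda I)^{-1})$, and Theorem 2 applies. Under the decay assumption,
$$
d_{\mathrm{eff}}\le\int_0^\infty\min\{1,Cu^{-\alpha}/\lambda\}\,du=\frac{\alpha}{\alpha-1}\Big(\frac C\lambda\Big)^{1/\alpha}.\qquad\square
$$

### 3.4 Agents with comparable inputs

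The next bound adapts to the way the inputs are divided among the agents. Its mechanism draws a random pool of agents and applies Proposition 1 once.

**Theorem 3.** *For any $A_0\succeq0$ and any designs, there is a truthful linear mechanism with ratio $32(1+s)\log(2d)+9$.*

For instance, if $A_i\preceq(C/n)H$ for all $i\in[n]$, the ratio is $O((1+C)\log 2d)$, even when every $A_i$ is singular.

In all three theorems, only the *disagreement* between the agents needs to be paid for. Define it by
$$
\Delta(y)=\mathrm{OPT}(y)-\sum_{i\in[n]}\min_\beta L_i(\beta).
$$

**Corollary 2.** *Any truthful mechanism with ratio $\rho$ yields a truthful mechanism such that $\mathbb E\,L(\hat\beta(y))\le\mathrm{OPT}(y)+(\rho-1)\Delta(y)$.*

*Proof.* Let $\Pi_i$ be the orthogonal projector onto the range of $X_i$, and run the given mechanism on the reports $\Pi_i\tilde y_i$. We have $L_i(\beta)=\|X_i\beta-\Pi_iy_i\|^2+\min L_i$. Agent $i$ thus has the same preferences as an agent with labels $\Pi_iy_i$, which proves truthfulness. The projected labels have optimal loss $\Delta(y)$, which proves the bound. $\square$

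As an example, suppose that $A_0=0$, that every $X_i$ has rank $d$, and that the labels follow a common linear model with independent centered noise of variance $\nu^2$. Then $\mathbb E\Delta=(n-1)d\nu^2$. The excess loss per point is at most $(n-1)d^2\nu^2/m$, which vanishes as the data sets grow.

### 3.5 A matching lower bound

For integers $p,\ell\ge1$, let $x_1,\dots,x_p$ be the canonical basis of $\mathbb R^p$ and let $x_{p+1}=-\sum_{i\le p}x_i$. Consider $n=p+1$ agents with designs
$$
X_i=x_i^\top\otimes I_\ell. \tag{9}
$$
When $A_0=0$, this instance has $d=p\ell$, $s_i=p/(p+1)$ and $s=p$.

**Proposition 2.** *On the designs (9) with $A_0=0$, every truthful mechanism, linear or not, has ratio at least $p+1$. For any $\varepsilon>0$, the ratio is at least $p+1-\varepsilon$ when $A_0=\lambda I$ and $\lambda$ is small enough.*

With $\ell=1$, this shows that Theorem 1 is optimal, and that the coefficient of $d_{\mathrm{eff}}$ in Theorem 2 is optimal. With general $\ell$, it shows that the dependence on $s$ in Theorem 3 is optimal up to the logarithmic factor, even when $d$ is much larger than $s$.

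The case $\ell=1$ has single-point agents, which is the setting of Huang et al. (2026), and we claim no novelty for the value $d+1$ there. We include a proof because we need the bound for truthfulness in expectation and with regularization.

### 3.6 Proofs

#### 3.6.1 Proof of Lemma 1

Let $\tilde y$ differ from $y$ only in block $i$. The expected loss of agent $i$ is
$$
\|X_ib(\tilde y)-y_i\|^2+\operatorname{tr}(A_iY)\,q(\tilde y),
$$
which is convex in $\tilde y_i$. Let $r_i=y_i-X_ib(y)$. At $\tilde y=y$, the gradient of the first term with respect to $\tilde y_i$ is $-2W_iX_iM^{-1}X_i^\top r_i$. The gradient of $q$ is $2E_iQy=2W_ir_i$. The total gradient is therefore
$$
2\big(\operatorname{tr}(A_iY)W_i-W_iX_iM^{-1}X_i^\top\big)r_i,
$$
which vanishes by (4). Hence the truthful report is optimal.

For the second claim, note that $L_W(\beta)=q(y)+\|b(y)-\beta\|_M^2$. Using $H\preceq\tau M$, we get
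$$
\mathbb E\|\hat\beta(y)-\beta\|_H^2=\|b(y)-\beta\|_H^2+\tau q(y)\le\tau L_W(\beta).\qquad\square
$$

#### 3.6.2 Proof of Proposition 1

*The noise.* The program (6) is strictly feasible, as one sees by taking all $\mu_i$ large. Its minimum is attained at some $\mu$, because the prices are positive. A strictly feasible semidefinite program with finite value has no duality gap, and its dual optimum is attained (Vandenberghe and Boyd, 1996). Hence there is $Y\succeq0$ with $\operatorname{tr}(HY)=\tau$ and $\operatorname{tr}(A_iY)\le a_i$ for $i\in P_0$. The chain
$$
\tau=\operatorname{tr}(HY)\le\sum_{i\in P_0}\mu_i\operatorname{tr}(A_iY)\le\sum_{i\in P_0}\mu_ia_i=\tau
$$
then consists of equalities. Setting $S=\{i\in P:\mu_i>0\}$, we obtain
$$
\operatorname{tr}(A_iY)=a_i\quad(i\in S),\qquad H\preceq\mu_0A_0+\sum_{i\in S}\mu_iA_i. \tag{10}
$$

*The weights.* Set $W_i=0$ for $i\notin S$. Choose the matrices $W_i\succeq0$, $i\in S$, to maximize
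$$
\log\det\Big(\frac{A_0}{a_0}+\sum_{i\in S}X_i^\top W_iX_i\Big)-\sum_{i\in S}a_i\operatorname{tr}W_i .
$$
By (10), this function is finite when $W_i=I$ for all $i\in S$. It is upper semicontinuous, and it tends to $-\infty$ as $\sum_i\operatorname{tr}W_i\to\infty$. A maximizer therefore exists, and its matrix $M$ is positive definite.

The gradient with respect to $W_i$ is $D_i=X_iM^{-1}X_i^\top-a_iI$. Adding a positive semidefinite matrix to $W_i$ cannot increase the objective, so $D_i\preceq0$. Neither can rescaling $W_i$, so $\operatorname{tr}(W_iD_i)=0$. Together, these two facts give $W_i^{1/2}(-D_i)^{1/2}=0$, and thus
$$
W_i^{1/2}D_i=0\qquad(i\in S). \tag{11}
$$

*Verification.* For $i\in S$, equation (4) follows from (10) and (11). For $i\notin S$, both of its sides vanish.

For $i\in S$, the inequality $D_i\preceq0$ says that $X_iM^{-1/2}$ has squared operator norm at most $a_i$. Equivalently, $A_i\preceq a_iM$. We also have $A_0\preceq a_0M$ by the definition of $M$. Substituting these bounds into (10) yields $H\preceq\tau M$.

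Finally, (11) gives
$$
a_iW_i=W_i^{1/2}X_iM^{-1}X_i^\top W_i^{1/2}.
$$
This matrix is at most $I$, because $X_i^\top W_iX_i\preceq M$. Taking traces and summing over $S$, we get $\sum_ia_i\operatorname{tr}W_i=\operatorname{tr}\big(M^{-1}(M-A_0/a_0)\big)$. This proves (7). $\square$

#### 3.6.3 A minimax lemma

Call $v=(v_0,\dots,v_n)\in\mathbb R_+^{n+1}$ *attainable* if some truthful linear mechanism satisfies
$$
\mathbb E\|Jy-\beta\|_H^2\le\sum_{i=0}^nv_iL_i(\beta)\qquad\text{for all }y\text{ and }\beta. \tag{12}
$$
Let $V$ be the set of attainable vectors. Since $W_i\preceq(\operatorname{tr}W_i)I$, Lemma 1 and Proposition 1 show that
$$
\big(\tau/a_0,\ \tau\operatorname{tr}W_1,\ \dots,\ \tau\operatorname{tr}W_n\big)\in V. \tag{13}
$$
When $P=[n]$, the vector $\mu=(1,\dots,1)$ is feasible in (6), so that
$$
\tau\le\sum_{i=0}^na_i. \tag{14}
$$

**Lemma 2.** *Assume that $\inf_{v\in V}\langle c,v\rangle\le\gamma$ for every probability vector $c\in\mathbb R_+^{n+1}$. Then some truthful Gaussian linear mechanism has ratio $1+\gamma$.*

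*Proof.* The left-hand sides of (2) and (12) are affine in the first two moments of $J$. We may therefore replace $J$ by a Gaussian matrix with the same moments. It also follows, by mixing two laws of $J$, that $V$ is convex. Clearly $V$ is nonempty and $V+\mathbb R_+^{n+1}\subset V$.

The set $V$ is closed. Indeed, let $v^{(k)}\to v$, with mechanisms $J^{(k)}$. Taking $\beta=0$ in (12) gives $\mathbb E\|J^{(k)}y\|_H^2\le\max_iv_i^{(k)}\|y\|^2$. The means and covariances of the $J^{(k)}$ are thus bounded, and they converge along a subsequence. A Gaussian matrix with the limiting mean and covariance satisfies (2), and satisfies (12) for $v$.

Suppose now that $(\gamma,\dots,\gamma)\notin V$. Strict separation provides $c\ne0$ with $\inf_{v\in V}\langle c,v\rangle>\gamma\sum_ic_i$. Since $V+\mathbb R_+^{n+1}\subset V$, we must have $c\ge0$. Normalizing $c$ contradicts the assumption. Hence $(\gamma,\dots,\gamma)\in V$, and we conclude by taking $\beta=\beta^*$ in (12) and using (1). $\square$

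#### 3.6.4 Proof of Theorem 1

Fix a probability vector $c$ and $\varepsilon>0$. Apply Proposition 1 with $P=[n]$ and $a_i=c_i+\varepsilon$. Since $L_0=0$, the first coordinate in (13) may be replaced by zero. By (7) and (14), the resulting $v\in V$ satisfies
$$
\langle c,v\rangle\le\tau\sum_{i\in[n]}a_i\operatorname{tr}W_i=\tau d\le\big(1+(n+1)\varepsilon\big)d.
$$
Let $\varepsilon\to0$ and apply Lemma 2 with $\gamma=d$. $\square$

#### 3.6.5 Proof of Theorem 2

The change of variables $\beta\mapsto H^{1/2}\beta$ preserves truthfulness, the ratio and $d_{\mathrm{eff}}$. We may thus assume that $H=I$. Write $R=A_0$ and $B=I-R=\sum_{i\in[n]}A_i$, and set
$$
g=\operatorname{tr}(BR),\qquad h=\operatorname{tr}(B^2),\qquad\text{so that}\qquad g+h=\operatorname{tr}B=d_{\mathrm{eff}}.
$$
Fix a probability vector $c$ and $t,\varepsilon>0$. Apply Proposition 1 with $P=[n]$ and the prices
$$
a_0=t,\qquad a_i=c_i+t\operatorname{tr}(A_iR)+\varepsilon\quad(i\in[n]).
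$$
By (14), $\tau\le1-c_0+t(1+g)+n\varepsilon$.

We claim that $\sum_{i\in[n]}c_i\operatorname{tr}W_i\le h$. For two positive semidefinite matrices, the trace of the product is at most the product of the traces. Therefore
$$
\sum_{i\in[n]}\operatorname{tr}(W_i)\operatorname{tr}(A_iR)\ \ge\ \sum_{i\in[n]}\operatorname{tr}(W_iX_iRX_i^\top)=\operatorname{tr}\big((M-R/t)R\big).
$$
Combining this with (7) and the definition of the prices gives
$$
\begin{aligned}
\sum_{i\in[n]}c_i\operatorname{tr}W_i
&\le d-\operatorname{tr}\big((tM)^{-1}R\big)-\operatorname{tr}\big((tM-R)R\big)\\
&=d+\operatorname{tr}(R^2)-\operatorname{tr}\big(R\,[\,tM+(tM)^{-1}]\big)\\
&\le d+\operatorname{tr}(R^2)-2\operatorname{tr}R=h.
\end{aligned}
$$
The last inequality uses $Z+Z^{-1}\succeq2I$ for $Z\succ0$. This proves the claim.

The vector $v$ of (13) thus satisfies $\langle c,v\rangle\le\tau(c_0/t+h)$. Letting $\varepsilon\to0$ and expanding the product,
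$$
\inf_{v\in V}\langle c,v\rangle\le(1-c_0)h+c_0(1+g)+\frac{c_0(1-c_0)}{t}+t(1+g)h .
$$
The infimum over $t>0$ of the last two terms is
$$
2\sqrt{c_0h\cdot(1-c_0)(1+g)}\ \le\ c_0h+(1-c_0)(1+g).
$$
Hence $\inf_{v\in V}\langle c,v\rangle\le h+1+g=d_{\mathrm{eff}}+1$, and Lemma 2 concludes the proof. $\square$

#### 3.6.6 Proof of Theorem 3

If $s=0$, then $X=0$ and the output $\hat\beta=0$ is optimal. Assume that $s>0$. We use the matrix Chernoff bound (Tropp, 2012) in the following form. If $Z_1,\dots,Z_N$ are independent $d\times d$ random matrices with $0\preceq Z_j\preceq CI$ and $\mathbb EZ_j=I$, then
$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_{j}Z_j\Big)\le N/2\Big)\le d\,e^{-N/(8C)}.
$$

Let $N=\lceil8(1+s)\log(2d)\rceil$. Draw agents $i_1,\dots,i_N$ independently, with probabilities $s_i/s$. The matrices
$$
Z_j=H^{-1/2}\Big(A_0+\frac{s}{s_{i_j}}A_{i_j}\Big)H^{-1/2}
$$
satisfy the hypotheses with $C=1+s$. The event $\Omega=\{\sum_jZ_j\succeq(N/2)I\}$ thus has probability at least $1/2$. Condition on $\Omega$, and let $P$ be the set of drawn agents. A union bound gives
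$$
\mathbb P(i\in P\mid\Omega)\le2Ns_i/s. \tag{15}
$$

Run the mechanism of Proposition 1 with the pool $P$ and the prices $a_0=s/N$ and $a_i=s_i$. The pool does not depend on the reports, so the resulting mixture is linear and truthful.

Let $N_i$ be the number of times that $i$ is drawn. On $\Omega$, the coefficients $\mu_0=2$ and $\mu_i=2sN_i/(Ns_i)$ are feasible in (6). This shows that Proposition 1 applies, and that $\tau\le2s(N+1)/N$. In particular, $\tau/a_0\le2(N+1)$. Moreover, by (7) and (15), every agent with $s_i>0$ satisfies
$$
\mathbb E[\tau W_i\mid\Omega]\preceq\frac{2s(N+1)}{Ns_i}\cdot\frac{2Ns_i}{s}\,I=4(N+1)I.
$$
The other agents have $W_i=0$. Averaging (5) at $\beta=\beta^*$ over the pool and using (1), we obtain the ratio $4N+5\le32(1+s)\log(2d)+9$. $\square$

#### 3.6.7 Proof of Proposition 2

For $z\in\mathbb Z^n$, give agent $i$ the labels $(z_i,0,\dots,0)\in\mathbb R^\ell$, and write $\Sigma z=\sum_iz_i$. Let $\hat z_i$ be the first coordinate of $X_i\hat\beta$. The vectors $(\hat z_1,\dots,\hat z_n)$ that a predictor can produce are exactly those with zero sum. When $A_0=0$, the optimal loss is therefore $(\Sigma z)^2/n$.

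Let $e_1,\dots,e_n$ be the canonical basis of $\mathbb R^n$. Fix an integer $T\ge2$, and consider the finite sets
$$
\Lambda_t=\{z\in\mathbb Z^n:\ \Sigma z=t,\ |z_j|\le T^2\text{ for }j<n\},\qquad t\in[T].
$$
They all have the same cardinality. Given a truthful mechanism, let $u_i(z)$ be the expected loss of agent $i$ under truthful reports, and let $U=\sum_iu_i$. Suppose that
$$
U(z)\le\rho\,t^2/n\qquad\text{for all }t\in[T]\text{ and }z\in\Lambda_t. \tag{16}
$$

Let $z\in\Lambda_t$ with $t\ge2$. When the true profile is $z-e_i$, agent $i$ can report $z_i$ instead of $z_i-1$. Truthfulness gives
$$
u_i(z-e_i)\le u_i(z)-2\big(z_i-\mathbb E\hat z_i\big)+1,
$$
where the expectation is taken under the reports $z$. Summing over $i$ and using $\sum_i\hat z_i=0$, we get
$$
U(z)\ge\sum_{i\in[n]}u_i(z-e_i)+2t-n. \tag{17}
$$

Let $F(t)$ be the average of $U$ over $\Lambda_t$. Each translate $\Lambda_t-e_i$ contains all of $\Lambda_{t-1}$ except a fraction of at most $1/(2T^2)$. Moreover, $u_i\ge0$ everywhere, and $u_i\le\rho T^2/n$ on $\Lambda_{t-1}$. Averaging (17) thus gives
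$$
F(t)\ge F(t-1)+2t-n-\rho/2 .
$$
Summing over $t=2,\dots,T$ yields $\rho T^2/n\ge F(T)\ge T^2-nT-\rho T/2$. In other words,
$$
\rho\ge\rho_T:=\frac{1-n/T}{1/n+1/(2T)} .
$$
Since $\rho_T\to n=p+1$ as $T\to\infty$, the first claim follows.

Now let $A_0=\lambda I$, and fix $T$ such that $\rho_T>p+1-\varepsilon$. On the finite set $\bigcup_t\Lambda_t$, the unregularized optimum is positive. Evaluating the penalty at the unregularized minimizers shows that the regularized optimum is at most $(1+C_T\lambda)t^2/n$ on $\Lambda_t$, where $C_T$ does not depend on $\lambda$. A truthful mechanism with ratio $\rho'$ therefore satisfies (16) with $\rho=\rho'(1+C_T\lambda)$. Hence $\rho'\ge\rho_T/(1+C_T\lambda)$, which exceeds $p+1-\varepsilon$ for small $\lambda$. $\square$

## 4 Illustrations

### 4.1 Three agents in the plane

In this example, the calibration is explicit and dictatorships perform arbitrarily badly. Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$, and let $u_i^\perp$ be their rotations by $90^\circ$. Take $A_0=0$ and $\eta\in(0,1)$. The design $X_i$ has the two rows $u_i^\top$ and $\sqrt\eta\,(u_i^\perp)^\top$, so that $H=\frac32(1+\eta)I$.

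Letting one agent choose her favorite predictor is truthful. However, if $y_i=(0,1)$ for all $i$, then $\beta^*=0$ and $\mathrm{OPT}=3$, while agent $i$ chooses $u_i^\perp/\sqrt\eta$. By (1), any lottery over dictators has ratio at least $1+(1+\eta)/(2\eta)$. This is unbounded as $\eta\to0$.

Now take $W_i=\operatorname{diag}(1,0)$ and $Y=H^{-1}$ in Definition 2. Then
$$
M=\tfrac32I,\qquad X_iM^{-1}X_i^\top=\tfrac23\operatorname{diag}(1,\eta),\qquad\operatorname{tr}(A_iY)=\tfrac23,
$$
so that (4) holds. Furthermore, $\tau=2$, $H\preceq2M$ and $L_W\le L$. By Lemma 1, this mechanism is truthful and has ratio $3$ for every $\eta$.

### 4.2 One agent and a ridge penalty

This example shows that Theorem 2 does not hold with $d_{\mathrm{eff}}+1$. Let $n=d=1$ and $X_1=A_0=1$. Then $d_{\mathrm{eff}}=1/2$ and $\mathrm{OPT}(y)=y^2/2$.

Consider a truthful mechanism with ratio $\rho$, and let $u(y)=\mathbb E(\hat\beta(y)-y)^2$. We use the classical envelope argument (Rochet, 1987). By truthfulness,
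$$
u(y)-y^2=\min_{z}\big(\mathbb E\hat\beta(z)^2-2y\,\mathbb E\hat\beta(z)\big),
$$
which is concave in $y$. Hence $u$ is locally Lipschitz, and $u'(y)=2y-2\,\mathbb E\hat\beta(y)$ almost everywhere. The expected total loss is then $2u(y)+y^2-yu'(y)$. Bounding it by $\rho y^2/2$ gives
$$
\big(u(y)/y^2\big)'\ge(1-\rho/2)/y\qquad\text{for almost every }y>0.
$$
Since $0\le u(y)/y^2\le\rho/2$, this forces $\rho\ge2=d_{\mathrm{eff}}+3/2$.

## 5 Discussion and open questions

First, our mechanisms are truthful in expectation. The agents must be neutral to risk with respect to their squared loss, and must report before the noise is drawn. For single-point agents, the mechanism of Huang et al. (2026) offers a stronger incentive guarantee at the same ratio. We do not know whether, for data sets, the ratio $d+1$ can be reached by a mechanism that remains truthful when its random bits are revealed.

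Second, two gaps remain. The best additive constant in Theorem 2 lies between $3/2$ and $2$. Theorem 3 and Proposition 2 differ by a logarithmic factor. A ratio of $1+s$ for all designs with $A_0=0$ would close the second gap. It would also imply the ratios of Theorems 1 and 2, because the penalty can be treated as one more agent, of sensitivity at most one.

Third, truthfulness rests on the equalities (2) and (4), and we have assumed exact solutions of the convex programs. We have not studied the effect of rounding on the incentives. The calibration also relies on the inputs being public.

## 6 Conclusion

We have studied truthful least-squares regression without payments, when the agents own arbitrary data sets. Among mechanisms that are truthful in expectation, the optimal worst-case ratio is exactly $d+1$. It is attained by a Gaussian output whose mean is linear, and whose covariance is quadratic, in the reports. The same calibration gives the ratio $d_{\mathrm{eff}}+2$ for kernel ridge regression, and a ratio logarithmic in the dimension for agents with comparable inputs.
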